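\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{tikz}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{fact}[thm]{Fact}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{Lower Bounds for Online Call Control in Cellular Networks with
Larger Reuse Distance or Partial Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A wireless network has a fixed set of frequencies, and calls that
interfere must use different ones. In online call control, each request
receives a frequency or is rejected on arrival, and the goal is to accept
as many as possible. Chan, Chin, Han, Lam, Ting and Zhang obtained
asymptotic competitive ratios of $7/3$ in hexagonal cellular networks and
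$9/4$ in triangle-free ones, assuming that two calls interfere exactly
when they are in the same or in neighboring cells. We study how far such
guarantees extend beyond this assumption. Our lower bounds hold for
randomized algorithms that know the network.

If calls interfere whenever their cells are fewer than $k\ge2$ steps
apart, the ratio is at least $3-3/k+2/k^2$, which exceeds $7/3$ for
$k\ge4$. For every $\varepsilon>0$ and all sufficiently large $k$, it is
at least $16/5-\varepsilon$. The previous lower bound was $5/2$, and $4$
is achievable. If instead calls in neighboring hexagons of side $1$
interfere only at Euclidean distance less than $\rho$, the ratio $3$ of
fixed allocation can be beaten if and only if $\rho\ge2\sqrt3$. Finally,
the supremum of the optimal ratio over all rules of interference between
neighboring cells of a finite network is its fractional chromatic number.
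This is $9/4$ for a triangle-free ring of nine cells.
\end{abstract}

\textbf{Keywords:} Online algorithms, Call control, Cellular networks,
Reuse distance, Contact graphs

\section{Introduction}

A cellular network serves many calls with few frequencies by reusing each
frequency in places that are far enough apart. The simplest policy is
\textit{fixed allocation}~\cite{Mac79}: color the hexagonal cells with
three colors and reserve a third of the frequencies for each color. This
accepts about a third as many calls as the optimum in the worst case.
Chan, Chin, Han, Lam, Ting and Zhang~\cite{CCH10} showed that sharing a
part of the spectrum among all cells raises the fraction to $3/7$, and
they obtained $4/9$ in triangle-free cellular networks.

Their model makes two assumptions on interference: it never reaches beyond
the neighboring cells, and it affects every pair of calls in neighboring
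cells. The first fails when cells are small compared with the range of a
signal. The second fails when interference depends on where the callers
stand. We show that $7/3$ cannot be guaranteed without either one, and we
measure how much is lost.

\medskip\noindent\textbf{Problem Statement:}

A network consists of a set of \textit{sites} and a symmetric
\textit{interference} relation, in which each site interferes with itself.
The algorithm knows the network and has $\omega$ frequencies. Requests
arrive at sites one by one, and each is rejected or given a frequency at
once. Accepted requests at interfering sites must have different
frequencies. Calls last forever and decisions are final. The gain is the
number of accepted requests. We consider two kinds of networks.

\textit{Reuse distance $k$.} The sites are the cells of the hexagonal
grid. We write them as pairs $(x,y)\in\Z^2$ with $x+y$ even, so that
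neighbors differ by $(\pm2,0)$ or $(\pm1,\pm1)$. The number of steps
between two cells is given by the \textit{hexagonal norm}
\[
\|(x,y)\|=\max\{\,|y|,\ (|x|+|y|)/2\,\}.
\]
Two cells interfere if their distance is less than $k$. The model
of~\cite{CCH10} is $k=2$.

\textit{Partial interference.} The cells are the vertices of a graph $G$,
and each cell contains a set of sites. Sites in the same cell always
interfere, and sites in distinct non-neighboring cells never do. A fixed
\textit{rule} says which pairs of sites in neighboring cells interfere.
In the \textit{range-$\rho$ rule}, the cells are open hexagons of side $1$
from the regular tiling of the plane, and the sites are their points.
Points of neighboring cells interfere if their Euclidean distance is less
than $\rho$. For $\rho\ge\sqrt{13}\approx3.61$ this is again the model
of~\cite{CCH10}.

\medskip\noindent\textbf{Performance Measure:}

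Let $A(\sigma)$ be the gain of an online algorithm $A$ on a sequence
$\sigma$, and let $O(\sigma)$ be the offline optimum. The algorithm may be
randomized, and $\sigma$ does not depend on its random choices. As
in~\cite{CCH10}, both the bandwidth and the optimum are large, so we use
the asymptotic competitive ratio
\[
R_A^\infty=\lim_{n\to\infty}\ \sup\Big\{\frac{O(\sigma)}{\E A(\sigma)}
\ \Big|\ \omega\ge n,\ O(\sigma)\ge n\Big\}.
\]
The \textit{optimal ratio} of a network is the infimum of $R_A^\infty$
over all randomized online algorithms. Our lower bounds also hold for the
absolute ratio at every fixed $\omega$, and our upper bounds are
deterministic.

\medskip\noindent\textbf{Related Works:}

Pantziou, Pentaris and Spirakis~\cite{PPS02} studied call control on
general interference graphs. For reuse distance $2$, Caragiannis,
Kaklamanis and Papaioannou~\cite{CKP08} gave a randomized
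$16/7$-competitive algorithm and a lower bound of $2$. Ye, Han and
Zhang~\cite{YHZ10} obtained the deterministic asymptotic ratio $5/2$, which
was lowered to $7/3$ in~\cite{CCH10}. For triangle-free cellular networks,
\cite{CCH10} proves an upper bound of $9/4$ and a lower bound of $5/3$.

The closest earlier work on larger reuse distances is~\cite{CKP08}. It
gives randomized algorithms whose ratios approach $4$ as $k$ grows. Its
lower bounds are $2$ for $k\le4$, $25/12$ for $k=5$ and $5/2$ for
$k\ge6$. We know of no later improvement.

With one frequency, call control is the online independent set problem.
For unit disks, Caragiannis, Fishkin, Kaklamanis and
Papaioannou~\cite{CFKP07} gave a randomized ratio of about $4.41$ and a
lower bound of $5/2$. Their lower bound rises to $3$ if the positions of
the disks are hidden from the algorithm. For unit hypercubes in $\R^d$,
$d\ge2$, Advani and Asudeh~\cite{AA23} placed the randomized ratio between
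$32/15$ and $2^d$. De and Singh~\cite{DS26} proved a lower bound of
$2^{d-1}+1/2$ when positions are hidden.

We build on two known ideas. The first is to present slightly shifted
requests and stop at a random time, as Bachmann, Halld\'orsson and
Shachnai~\cite{BHS13} did for intervals. The second is the construction by
Pach and T\'oth~\cite{PT96} of packings of $n$ equal disks whose contact
graphs have independence number about $5n/16$.

\medskip\noindent\textbf{Our Contributions:}

Section~\ref{sec:large} turns packings into lower bounds: under a mild
ordering condition, a packing of $n$ points whose contact graph has
independence number $\alpha$ forces a ratio close to $n/\alpha$ for large
$k$. An explicit packing in the hexagonal norm then gives $16/5$ in the
limit. Section~\ref{sec:all} gives a bound for every $k$, which improves
on~\cite{CKP08} for all $k\ge3$.

\begin{center}
\begin{tabular}{l|ccccc}
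reuse distance $k$ & $3$ & $4$ & $5$ & $6$ & $k\to\infty$\\\hline
lower bound in~\cite{CKP08} & $2$ & $2$ & $25/12$ & $5/2$ & $5/2$\\
new lower bound & $20/9$ & $19/8$ & $62/25$ & $23/9$ & $16/5$
\end{tabular}
\end{center}

The packing argument also shows that the randomized ratio for online
independent set is exactly $2^d$ for unit hypercubes and at least $16/5$
for unit disks, even when positions are known.

Section~\ref{sec:partial} treats partial interference. For a finite graph
$G$, the supremum of the optimal ratio over all rules is the fractional
chromatic number of $G$. Under the range-$\rho$ rule, in a network with
three mutually adjacent cells, fixed allocation is optimal exactly when
$\rho<2\sqrt3\approx3.46$. These results do not change the bounds for the
original model of~\cite{CCH10}.

\section{Call Control in Cellular Networks with Large Reuse Distance}
\label{sec:large}

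We begin with a standard reduction to one frequency. A finitely supported
distribution on nonempty request sequences is \textit{$(o,a)$-hard} if,
for $\omega=1$, the expected optimum is at least $o$ and every
deterministic online algorithm has expected gain at most $a$.

\begin{lem}\label{lem:block}
If a network has an $(o,a)$-hard distribution, then for every $\omega$ and
every randomized online algorithm $A$ there is a sequence $\sigma$ with
$O(\sigma)\ge\omega$ and $O(\sigma)\ge(o/a)\,\E A(\sigma)$. In particular,
the optimal ratio is at least $o/a$.
\end{lem}
\begin{proof}
Draw a sequence and replace each request by a batch of $\omega$ copies.
The optimum is always at least $\omega$, and its expectation is at least
$o\omega$. Fix the random choices of $A$ and a frequency $f$. Accepting an
original request exactly when $A$ uses $f$ in its batch is a deterministic
online algorithm for one frequency. Thus $f$ is used at most $a$ times in
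expectation, and $A$ has expected gain at most $a\omega$. Some sequence in
the support therefore satisfies the claim.
\end{proof}

Fix any norm on $\R^d$. A \textit{packing} is a list $p_1,\dots,p_n$ of
points at pairwise distance at least $1$. Two points \textit{touch} if
their distance is exactly $1$. The \textit{contact graph} $H$ on
$\{1,\dots,n\}$ joins the touching pairs, and $\alpha(H)$ is its
independence number. Call the packing \textit{coverable} if there are
vectors $u_1,\dots,u_n$ such that
\begin{equation}\label{eq:cover}
\|p_j-p_i-u_i\|<1\qquad\text{whenever $i<j$ and $p_i,p_j$ touch.}
\end{equation}
In words, the later neighbors of each point lie in a common open unit
ball.

For now, let every point of $\R^d$ be a site, and let points interfere at
distance less than $1$. The following adversary has two parameters, an
integer $N$ and a real $\delta\in(0,1)$.

\medskip\noindent\textbf{Adversary STACK:}
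\begin{enumerate}
\item Choose $T_1,\dots,T_n$ independently and uniformly from
$\{1,\dots,N\}$.
\item In phase $i=1,\dots,n$, request the points
\[
r_{i,t}=p_i-\sum_{h<i}\big(T_h-\tfrac12\big)\delta^h u_h-t\,\delta^i u_i,
\qquad t=1,\dots,T_i .
\]
\end{enumerate}

Call $r_{i,T_i}$ the \textit{last} request of phase $i$, and call the
others \textit{decoys}. The idea is that the optimum takes all the last
requests. An online algorithm cannot recognize them in time, and for the
decoys that it takes, every contact has become an interference.

\begin{fact}\label{fact:stack}
Fix a coverable packing and $N$. For all sufficiently small $\delta$, no
two requests in a sequence of STACK are at distance exactly $1$, and:
\begin{enumerate}
\item[(P1)] any two requests of the same phase interfere;
\item[(P2)] if $i<j$ are adjacent in $H$, every decoy of phase $i$
interferes with every request of phase $j$;
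\item[(P3)] no two of the last requests interfere.
\end{enumerate}
\end{fact}
\begin{proof}
Let $M=nN\max_i\|u_i\|$. Every request of phase $i$ is within $M\delta$ of
$p_i$. So for small $\delta$, requests of one phase are at distance less
than $1$, and requests of distinct non-adjacent phases are at distance
more than $1$.

By~(\ref{eq:cover}) there is $\gamma>0$ with
$\|p_j-p_i-u_i\|\le1-\gamma$ for all adjacent $i<j$. Fix such a pair and
put $v=p_j-p_i$. For $0\le s\le1$, convexity and the triangle inequality
give
\[
\|v-su_i\|\le1-\gamma s,\qquad
\|v+su_i\|\ge2\|v\|-\|v-su_i\|\ge1+\gamma s .
\]
From the definition of the requests,
\[
r_{j,t'}-r_{i,t}=v-\big(T_i-\tfrac12-t\big)\delta^i u_i+e,
\qquad \|e\|\le M\delta^{i+1}.
\]
Suppose that $N\delta\le1$ and $M\delta<\gamma/2$. If $t<T_i$, this vector
has norm at most $1-\gamma\delta^i/2+M\delta^{i+1}<1$. If $t=T_i$, it has
norm at least $1+\gamma\delta^i/2-M\delta^{i+1}>1$.
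\end{proof}

The next lemma uses no geometry, and we will apply it again in
Section~\ref{sec:partial}.

\begin{lem}\label{lem:decoy}
Let $H$ be a graph on $\{1,\dots,n\}$. Consider a sequence of $n$ phases
whose lengths $T_i$ are independent and uniform in $\{1,\dots,N\}$, and in
which the $t$-th request of phase $i$ is determined by $t$ and
$T_1,\dots,T_{i-1}$. Assume (P1)--(P3). For every deterministic online
algorithm with one frequency, the phases in which it accepts a decoy form
an independent set of $H$, and it accepts at most $n/N$ last requests in
expectation. Hence the distribution is $(n,\alpha(H)+n/N)$-hard.
\end{lem}
\begin{proof}
By (P1), at most one request is accepted in each phase. The claim on
decoys follows from (P2). Now condition on $T_1,\dots,T_{i-1}$. This
determines the first index $t^*$, if any, that the algorithm would accept
if phase $i$ had length $N$. The algorithm accepts the last request of the
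phase only if $T_i=t^*$, which has probability at most $1/N$. By (P3), the
optimum is at least $n$.
\end{proof}

\begin{thm}\label{thm:contact}
Let $H$ be the contact graph of a coverable packing of $n$ points in a
normed space $\R^d$. Let the sites be the points of a full-rank lattice,
interfering at distance less than $k$. For every $\varepsilon>0$ and all
sufficiently large $k$, the optimal ratio is at least
$n/\alpha(H)-\varepsilon$.
\end{thm}
\begin{proof}
Choose $N$ with $n/(\alpha(H)+n/N)\ge n/\alpha(H)-\varepsilon$, and choose
$\delta$ as in Fact~\ref{fact:stack}. STACK has finitely many sequences,
so there is $\eta>0$ such that every distance within a sequence differs
from $1$ by at least $\eta$. Every point of $\R^d$ is within some constant
$\mu$ of the lattice. Replace each request $r$ by a fixed lattice point
nearest to $kr$. For $k>2\mu/\eta$, this preserves which pairs of requests
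interfere. An online algorithm on the lattice thus gives one for STACK
with the same gain, and the optimum is unchanged. Apply
Lemmas~\ref{lem:decoy} and~\ref{lem:block}.
\end{proof}

We now need a packing in the hexagonal norm with a small independence
number. Following the plan of Pach and T\'oth~\cite{PT96} for disks, we
use a chain of $16$-point blocks. To keep the coordinates integral, we
scale by $5$, so that points touch at distance $5$. The block $B$ consists
of the points
\[
\begin{array}{lllll}
z_1=(0,0), & z_3=(9,-1), & z_5=(18,-2), & z_7=(27,-3), & z_9=(36,-4),\\
z_2=(6,4), & z_4=(15,3), & z_6=(24,2), & z_8=(33,1), &\\
a_1=(0,8), & a_2=(9,9), & b_1=(41,3), & b_2=(34,6), & w=(42,8),\\
c_1=(36,12), & c_2=(45,13). &&&
\end{array}
\]
The map $g(x,y)=(39-x,\,y+17)$ is an isometry. Let
$P_m=B\cup gB\cup\dots\cup g^{m-1}B$; see Figure~\ref{fig:block}.

\begin{figure}[htbp]
\centering
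\begin{tikzpicture}[x=0.17cm,y=0.2944cm,
 v/.style={circle,draw,fill=white,inner sep=0pt,minimum size=17pt,
 font=\scriptsize}]
\foreach \n/\x/\y in {1/0/0,2/6/4,3/9/-1,4/15/3,5/18/-2,6/24/2,
 7/27/-3,8/33/1,9/36/-4}{
 \node[v] (z\n) at (\x,\y) {$z_\n$};
 \node[v,fill=black!12] (g\n) at ({39-\x},{\y+17}) {$gz_\n$};}
\node[v] (a1) at (0,8) {$a_1$};   \node[v] (a2) at (9,9) {$a_2$};
\node[v] (b1) at (41,3) {$b_1$};  \node[v] (b2) at (34,6) {$b_2$};
\node[v] (w) at (42,8) {$w$};
\node[v] (c1) at (36,12) {$c_1$}; \node[v] (c2) at (45,13) {$c_2$};
\foreach \p/\q in {1/2,2/3,3/4,4/5,5/6,6/7,7/8,8/9,
 1/3,2/4,3/5,4/6,5/7,6/8,7/9}{\draw (z\p)--(z\q); \draw (g\p)--(g\q);}
\foreach \p/\q in {z2/a1,z2/a2,a1/a2,a1/g9,a2/g9,z8/b1,z8/b2,b1/b2,
 b1/w,b2/w,w/c1,w/c2,c1/c2,c1/g1,c2/g1}{\draw (\p)--(\q);}
\end{tikzpicture}
\caption{The block $B$ and part of the next block (shaded). All edges
have hexagonal length $5$.}\label{fig:block}
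\end{figure}

\begin{fact}\label{fact:pack}
Ordered by increasing $y$ and divided by $5$, the set $P_m$ is a coverable
packing of $16m$ points. The following triples, and their images under
powers of $g$, consist of pairwise touching points:
\[
\begin{gathered}
\{z_i,z_{i+1},z_{i+2}\}\ (1\le i\le7),\quad
\{z_2,a_1,a_2\},\quad \{a_1,a_2,gz_9\},\\
\{z_8,b_1,b_2\},\quad \{b_1,b_2,w\},\quad
\{w,c_1,c_2\},\quad \{c_1,c_2,gz_1\}.
\end{gathered}
\]
\end{fact}
\begin{proof}
We have $gz_9=(3,13)$ and $gz_1=(39,17)$. Within the listed triples, the
differences $(|\Delta x|,|\Delta y|)$ are $(9,1)$, $(8,2)$, $(7,3)$,
$(6,4)$, $(3,5)$ or $(1,5)$. Each has norm $5$.

Two points can be closer than $5$ only if $|\Delta y|\le4$ and
$|\Delta x|\le9$. The block $g^jB$ lies in $17j-4\le y\le17j+13$. Since
$g$ is an isometry, it suffices to examine $B$ together with the points of
$gB$ with $y\le17$, which are starred below.
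\[
\begin{array}{c|ccccccccc}
y&-4&-3&-2&-1&0&1&2&3&4\\
x&36&27&18&9&0&33&24&15,\,41&6\\\hline
y&6&8&9&12&13&14&15&16&17\\
x&34&0,\,42&9&36&3^*,\,45&12^*&21^*&30^*&39^*
\end{array}
\]
Every pair in the table with $|\Delta y|\le4$ and $|\Delta x|\le9$ has
difference $(9,1)$, $(8,2)$, $(7,3)$ or $(6,4)$, and so has distance $5$.
Thus $P_m/5$ is a packing.

The table also shows that points with equal $y$ do not touch. So a later
point that touches $p$ has $\Delta y\ge1$, and its distance from $p+(0,1)$
is less than $5$. This gives~(\ref{eq:cover}).
\end{proof}

\begin{lem}\label{lem:alpha}
The contact graph of $P_m$ has independence number at most $5m+1$.
\end{lem}
\begin{proof}
Let $I\subseteq P_m$ be independent. Put $\varphi_j=1$ if $I$ contains
$g^jz_1$ or $g^jz_9$, and $\varphi_j=0$ otherwise. We claim that
\[
|I\cap g^jB|\le5+\varphi_j-\varphi_{j+1}\qquad(0\le j<m).
\]
Summing over $j$ then proves the lemma. The argument is the same for every
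block, so take $j=0$.

The points $z_1,\dots,z_9$ split into three triangles, so $I$ contains at
most three of them. The other seven points split into the cliques
$\{a_1,a_2\}$, $\{b_1,b_2,w\}$ and $\{c_1,c_2\}$. If $\varphi_1=1$, then
$I$ misses the first or the third clique. Hence $I$ contains at most
$3-\varphi_1$ of the seven. There are two cases.
\begin{itemize}
\item $\varphi_0=1$, or $I$ contains at most two of the $z_i$.

Then $|I\cap B|\le(2+\varphi_0)+(3-\varphi_1)$.

\item $\varphi_0=0$ and $I$ contains three of the $z_i$.

Their indices lie in $\{2,\dots,8\}$ and differ by at least $3$, so they
are $z_2,z_5,z_8$. This excludes $a_1,a_2,b_1,b_2$ and leaves only the
triangle $\{w,c_1,c_2\}$. Hence $|I\cap B|\le4\le5-\varphi_1$.\qedhere
\end{itemize}
\end{proof}

\begin{thm}\label{thm:main}
For every $\varepsilon>0$ there is $k_0$ such that, for all $k\ge k_0$,
the optimal ratio of the cellular network with reuse distance $k$ is at
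least $16/5-\varepsilon$.
\end{thm}
\begin{proof}
Choose $m$ with $16m/(5m+1)\ge16/5-\varepsilon/2$. Apply
Theorem~\ref{thm:contact} to $P_m/5$ with error $\varepsilon/2$, using
Fact~\ref{fact:pack} and Lemma~\ref{lem:alpha}.
\end{proof}

For comparison, we recall the standard upper bound from fixed allocation.
Suppose that the translates of the ball of radius $k/2$ by a lattice
$\Lambda$ tile $\R^d$. This holds for the maximum norm, and for the
hexagonal norm with $\Lambda$ generated by $(0,k)$ and $(3k/2,k/2)$. Shift
the tiling so that no site lies on a boundary, and color the tiles by the
$2^d$ classes of $\Lambda/2\Lambda$. Sites in one tile interfere. Sites in
different tiles of one color do not, since the centers are at least $2k$
apart. Reserve $\lfloor\omega/2^d\rfloor$ frequencies for each color. A
tile with $R$ requests then accepts $\min\{R,\lfloor\omega/2^d\rfloor\}$
of them, while the optimum accepts at most $\min\{R,\omega\}$ there. The
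asymptotic ratio is at most $2^d$, which is $4$ for cellular networks.

For the maximum norm, Theorem~\ref{thm:contact} matches this bound.

\begin{cor}
\begin{enumerate}
\item[(a)] On $\Z^d$, with interference at maximum-norm distance less than
$k$, the optimal ratio tends to $2^d$ as $k\to\infty$.
\item[(b)] For online independent set with known positions, the best
randomized competitive ratio is exactly $2^d$ for axis-parallel unit
hypercubes in $\R^d$, and at least $16/5$ for unit disks.
\end{enumerate}
\end{cor}
\begin{proof}
In the maximum norm, $\{0,1\}^d$ is a packing with a complete contact
graph. It is coverable, since it lies in the open unit ball around
$(1/2,\dots,1/2)$. Theorem~\ref{thm:contact} gives (a).
Fact~\ref{fact:stack} and Lemma~\ref{lem:decoy}, with $N\to\infty$, give
the lower bound for hypercubes. The greedy algorithm attains
$2^d$~\cite{AA23}.

Every Euclidean packing has a coverable order. Indeed, choose $u$ so that
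the products $\langle p_i,u\rangle$ are distinct, and sort them
increasingly. If $i<j$ and $v=p_j-p_i$ is a unit vector, then
$|v-su|^2=1-2s\langle v,u\rangle+s^2|u|^2<1$ for small $s>0$. Pach and
T\'oth~\cite{PT96} proved that, for all large $n$, some packing of $n$
points in the Euclidean plane has $\alpha(H)\le\lceil5n/16\rceil$. Apply
Fact~\ref{fact:stack} and Lemma~\ref{lem:decoy} to these packings.
\end{proof}

\section{Call Control in Cellular Networks with Any Reuse Distance}
\label{sec:all}

STACK uses a new scale in each phase, so it needs a very large $k$. The
next adversary has only two phases and moves one cell at a time. Its
second phase runs along two sides of a hexagon, which keeps the distance
to the center constant.

Fix $k\ge2$, and define the cells
\[
s_i=(2i,0),\qquad q_{i,j}=(2i-2k+|j|,\ j)\quad\text{for }|j|\le k-1 .
\]

\begin{fact}\label{fact:dist}
We have $\|s_i-s_{i'}\|=|i-i'|$ and $\|q_{i,j}-q_{i,j'}\|=|j-j'|$. The
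cell $q_{i,j}$ interferes with $s_{i-1},\dots,s_{i-k}$, but not with
$s_i$.
\end{fact}
\begin{proof}
The first equality is immediate. The second holds because
$\big||j|-|j'|\big|\le|j-j'|$. For $0\le l\le k$, the vector
$q_{i,j}-s_{i-l}=(|j|-2(k-l),\,j)$ has norm $\max\{|j|,k-l\}$.
\end{proof}

\begin{thm}\label{thm:all}
For every $k\ge2$, the optimal ratio of the cellular network with reuse
distance $k$ is at least $3-3/k+2/k^2$.
\end{thm}
\begin{proof}
The adversary chooses $I$ and $J$ independently and uniformly from
$\{0,\dots,k-1\}$. It requests $s_0,\dots,s_I$, which pairwise interfere,
and continues as follows.
\begin{enumerate}
\item If $I=0$, it stops.
\item If $1\le I\le k-2$, it requests $q_{I,0},\dots,q_{I,J}$ and then, if
$J\ge1$, also $q_{I,J-k}$. Call these requests the \textit{tail}.
\item If $I=k-1$, it requests $s_{-1}$ and tosses a fair coin. On heads it
requests $q_{k-1,k-1}$ and $q_{k-1,1-k}$. On tails it requests their
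images under the reflection $x\mapsto2(k-2)-x$, which exchanges $s_i$ with
$s_{k-2-i}$.
\end{enumerate}
We analyze this distribution for one frequency, using
Fact~\ref{fact:dist} throughout.

In case 2, the optimum can take $s_I$, $q_{I,J}$ and, if $J\ge1$,
$q_{I,J-k}$. This gives $3-1/k$ in expectation. In case 3, the final two
requests are at distance $2k-2\ge k$. The optimum can take both, together
with $s_{k-1}$ on heads or $s_{-1}$ on tails. So the expected optimum is
at least
\[
\frac{1+(k-2)(3-1/k)+3}{k}=3-\frac3k+\frac2{k^2}.
\]
By Lemma~\ref{lem:block}, it remains to show that a deterministic
algorithm has expected gain at most $1$.

First fix $1\le I\le k-2$ and consider the gain from the tail. The cells
$q_{I,0},\dots,q_{I,J}$ pairwise interfere, and $q_{I,J-k}$ interferes
with all of them except $q_{I,J}$. If the algorithm accepts $q_{I,0}$, it
gains exactly $1$ from the tail. Otherwise it gains $0$ when $J=0$. It can
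gain $2$ for at most one value of $J$, namely the first index $j$ at which
it would accept $q_{I,j}$. For all other values it gains at most $1$. Thus
the expected gain from the tail is at most $1$.

Now let $t$ be the first index at which the algorithm would accept a
request of $s_0,\dots,s_{k-2}$, and let $t=k-1$ if there is none. If
$t=0$, all later requests are blocked and the gain is $1$. Suppose that
$t\ge1$, and condition on $I$.
\begin{itemize}
\item If $I=0$, the gain is $0$.
\item If $1\le I<t$, only the tail contributes, so the expected gain is at
most $1$.
\item If $I>t$, then $s_t$ blocks all later requests, and the gain is $1$.
\item If $I=t\le k-2$, the expected gain is at most $1+1=2$.
\item If $I=t=k-1$, consider the decisions on $s_{k-1}$ and $s_{-1}$. If
both are accepted, the final two requests are blocked. If neither is, only
those two remain. If exactly one is, the final two are blocked with
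probability $1/2$. In each case the expected gain is at most $2$.
\end{itemize}
Averaging over $I$ gives at most $(0+2+(k-2))/k=1$.
\end{proof}

For $k=2$ this is the known bound $2$ of~\cite{CKP08,YHZ10}. The bound
increases with $k$, and it equals $19/8>7/3$ at $k=4$.

\section{Call Control in Cellular Networks with Partial Interference}
\label{sec:partial}

We now keep interference local, but allow some pairs of calls in
neighboring cells to share a frequency.

Let $G$ be a finite graph. Its \textit{fractional chromatic number}
$\chi_f(G)$ is the minimum of $a/b$ such that each vertex can be given $b$
out of $a$ colors, with disjoint sets on adjacent vertices. By linear
programming duality, it is also the largest total of nonnegative vertex
weights under which every independent set has weight at most $1$.

\begin{thm}\label{thm:chi}
For every finite graph $G$, fixed allocation has asymptotic ratio at most
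$\chi_f(G)$ under every rule. For every $\varepsilon>0$, there is a rule
with finitely many sites whose optimal ratio is at least
$\chi_f(G)-\varepsilon$.
\end{thm}
\begin{proof}
Take a coloring with $a/b=\chi_f(G)$, and reserve $\lfloor\omega/a\rfloor$
frequencies for each color. A cell with $R$ requests accepts
$\min\{R,b\lfloor\omega/a\rfloor\}$ of them, and the optimum accepts at
most $\min\{R,\omega\}$ there. This proves the upper bound.

For the lower bound, number the cells so that the optimal weights satisfy
$1\ge w_1\ge\dots\ge w_n$. The sites of cell $i$ are the tuples in
$\{1,\dots,N\}^i$. For adjacent cells $i<j$, let $(t_1,\dots,t_i)$
interfere with $(t'_1,\dots,t'_j)$ exactly when $t_i<t'_i$. Choose
$T_1,\dots,T_n$ independently and uniformly from $\{1,\dots,N\}$. Phase
$i$ requests $(T_1,\dots,T_{i-1},t)$ for $t=1,\dots,T_i$. Then (P1)--(P3)
hold with $H=G$.

The adversary stops after phase $L$, where $L$ is independent of the $T_i$
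and $\Pr[L\ge i]=w_i/w_1$. With one frequency, the expected optimum is
$\E L=\chi_f(G)/w_1$. Fix a deterministic algorithm, and let $D$ be the
set of phases in which it would accept a decoy if all $n$ phases were
presented. This set does not depend on $L$, and by Lemma~\ref{lem:decoy}
it is an independent set of $G$. So the expected gain is at most
\[
\E\sum_{i\in D}\frac{w_i}{w_1}+\frac nN\ \le\ \frac{1+n/N}{w_1}.
\]
Take $N$ large and apply Lemma~\ref{lem:block}.
\end{proof}

In cellular networks, the range-$\rho$ rule is already this hard in the
following two cases.

\begin{thm}\label{thm:range}
Consider the range-$\rho$ rule.
\begin{enumerate}
\item[(a)] If $0<\rho<2\sqrt3$, every cellular network with three mutually
adjacent cells has optimal ratio exactly $3$.
\item[(b)] If $\rho=\sqrt3$, the triangle-free ring formed by the nine
cells around three mutually adjacent cells has optimal ratio exactly
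$9/4$.
\end{enumerate}
\end{thm}
\begin{proof}
The upper bounds come from fixed allocation, since cellular networks are
$3$-colorable and the $9$-cycle has fractional chromatic number $9/4$.

For (a), start at the common corner of the three cells and move a distance
$\rho/\sqrt3$ along the long diagonal of each. These diagonals have length
$2>\rho/\sqrt3$. We obtain one interior point in each cell, at pairwise
distance $\rho$. For (b), take the centers of the nine cells. Neighboring
centers are at distance $\rho$, and all other pairs are farther apart.

With $\rho$ as the unit of length, these are Euclidean packings. Their
contact graphs are a triangle and a $9$-cycle, with independence numbers
$1$ and $4$. As shown in Section~\ref{sec:large}, they have coverable
orders. For small $\delta$, each phase of STACK stays inside its own cell,
so (P1)--(P3) also hold under the range-$\rho$ rule. Apply
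Lemmas~\ref{lem:decoy} and~\ref{lem:block}, and let $N\to\infty$.
\end{proof}

We finish by showing that the threshold $2\sqrt3$ is exact. The algorithm
is CACO from~\cite{CCH10}, with four equal parts in place of the
proportions $2:2:2:1$. It ignores positions within cells.

\medskip\noindent\textbf{Algorithm EQUAL:} Color the cells properly with
three colors. Let $q=\lfloor\omega/4\rfloor$. Take disjoint sets of $q$
\textit{private} frequencies for each color and $q$ \textit{shared}
frequencies. On a request in cell $C$:
\begin{enumerate}
\item Use a private frequency of the color of $C$ that is not yet used in
$C$, if there is one.
\item Otherwise, use a shared frequency that is used neither in $C$ nor in
a neighbor of $C$, if there is one.
\item Otherwise, reject.
\end{enumerate}

The optimum may now use one frequency in two neighboring cells, so the
analysis in~\cite{CCH10} does not apply. We use the following restriction
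instead.

\begin{fact}\label{fact:pair}
Let $\rho\ge2\sqrt3$. No feasible assignment uses the same frequency in a
cell and in two of its neighbors.
\end{fact}
\begin{proof}
If the two neighbors are adjacent, the three calls lie in the open disk of
radius $2$ around the common corner. Two of them subtend an angle of at
most $120^\circ$ there. Their distance is less than $2\sqrt3$, so they
interfere.

Otherwise, put the center of the cell at the origin, and let $p$ be its
call, so that $|p|<1$. The two neighbors have centers $\sqrt3e$ and
$\sqrt3e'$, where $e,e'$ are unit vectors with $|e+e'|\le1$. By symmetry
we may assume that $\langle p,e\rangle\ge-1/2$. Then
$|p-\sqrt3e|^2\le4+\sqrt3$. So every point of that neighbor is within
$1+\sqrt{4+\sqrt3}<3.4<2\sqrt3$ of $p$, and interferes with it.
\end{proof}

\begin{thm}\label{thm:equal}
Under the range-$\rho$ rule with $\rho\ge2\sqrt3$, EQUAL has asymptotic
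ratio at most $8/3$ in every cellular network.
\end{thm}
\begin{proof}
Let $\omega\ge4$. If cell $C$ receives $R_C$ requests, then
$P_C=\min\{R_C,q\}$ of them get private frequencies. Fix a shared
frequency $f$, and let $D_f$ be the set of cells that use it at the end.
Each cell that rejected a request is in $D_f$ or has a neighbor in $D_f$.
Make each cell of $D_f$ the center of a group, and add every other
rejecting cell to the group of one neighboring center. Every cell in a
group has $P_C=q$.

Consider a group of $m$ cells and one frequency of the optimum. By
Fact~\ref{fact:pair}, if the center uses this frequency, at most one other
cell of the group does. Otherwise at most $\min\{m-1,4\}$ cells do, since
no three consecutive neighbors of the center can use it. For
$m=1,\dots,7$, the resulting bounds are $1,2,2,3,4,4,4$. Each is at most
$2(m+1)/3$. So the optimum accepts at most
\[
\frac{2(m+1)\omega}{3}
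=\frac{2\omega}{3q}\Big(q+\sum_{C\text{ in the group}}P_C\Big)
\]
requests in the group. A cell outside all groups rejected nothing, so it
has $R_C\le2q$, and hence $R_C\le2P_C\le\frac{2\omega}{3q}P_C$. Summing,
\[
O(\sigma)\le\frac{2\omega}{3q}\Big(q|D_f|+\sum_CP_C\Big).
\]
Average this over the $q$ shared frequencies. The expression in
parentheses becomes $\sum_f|D_f|+\sum_CP_C$, which is the gain of EQUAL.
Finally, $2\omega/(3q)\to8/3$.
\end{proof}

\section{Concluding Remarks}

The ratio $7/3$ cannot be attained at any reuse distance $k\ge4$. Under
the range-$\rho$ rule, an improvement over fixed allocation in the
hexagonal grid is possible exactly when $\rho\ge2\sqrt3$.

We have not determined the optimal ratio for large reuse distance: as $k$
grows, it lies between $16/5-o(1)$ and $4$. By Theorem~\ref{thm:contact},
any coverable packing in the hexagonal norm with $\alpha(H)<5n/16$ would
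raise the lower bound. For $k=3$, our bound $20/9$ does not decide whether
$7/3$ is attainable.

\end{document}
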